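# Exact observers without delay or switching for triangular systems with vanishing couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-output triangular control systems of dimension $n$ whose couplings may vanish on unknown time intervals. We construct an observer of order $3n+2$, given by one differential equation with continuous right-hand side and driven by the current input and output. Suppose that a known function eventually bounds the state, and that a measured lower bound for the moduli of the couplings is locally Hölder in time and positive at arbitrarily large times. Then the estimate equals the state after a finite time, from every initial state of the observer. If the state bound holds from the start and the observer starts at zero, one instant of excitation suffices. For couplings with a locally finite zero pattern, we show that the existence of such an instant cannot be dispensed with.

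**Index Terms:** nonlinear observers, triangular systems, loss of observability, finite-time estimation.

## I. Introduction

Triangular systems are a standard setting for nonlinear state estimation. High-gain designs apply when the couplings between consecutive states stay away from zero [4], [5], and homogeneous designs give finite-time convergence for constant couplings [6]. This paper concerns the systems

$$
\begin{aligned}
\dot x_i&=f_i(t,x_1,\dots,x_i,u)+a_i(t,x_1,u)x_{i+1},\quad i<n,\\
\dot x_n&=f_n(t,x,u),\qquad y=x_1,
\end{aligned}\tag{1.1}
$$

where $x\in\mathbb R^n$, $n\ge2$, $u\in\mathbb R^p$, and the couplings $a_i$ may vanish on whole intervals. We also treat the larger class

$$
\dot x_i=F_i(t,x_1,\dots,x_{i+1},u),\ \ i<n,\qquad \dot x_n=F_n(t,x,u),\qquad y=x_1. \tag{1.2}
$$

Theodosis, Boskos and Tsinias [1] studied (1.1) under known growth bounds for the state and the input. They assumed that the designer knows a partition of the time axis in which every interval contains an instant where all the $a_i$ are nonzero. They obtained asymptotic estimation of a *delayed* state, using an infinite *switching* sequence of observers for the global problem.

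We show that the delay, the switching and the knowledge of the partition can all be removed. Under weaker hypotheses, a single finite-dimensional equation reconstructs the present state *exactly* after a finite time. The intervals of excitation may be arbitrarily short, weak and far apart.

Section II states the main result (Proposition 2.1) and a converse, and compares them with earlier work. Section III constructs the two parts of the observer (Propositions 3.1 and 3.2). Section IV combines them and proves the converse.

## II. Notations, Definitions and Main Result

### A. Notations

We write $|\cdot|$ for the Euclidean and the induced norm, and $^\top$ for transposition. We set $H:=(1,0,\dots,0)$ and $\operatorname{sat}_c(v):=\max\{-c,\min\{c,v\}\}$. The root $r^{1/3}$ is the real one, and $|v|^{-1/2}v:=0$ at $v=0$. A matrix is *superdiagonal* if its nonzero entries lie in the positions $(i,i+1)$. The measured data are denoted by $s:=(t,y,u)$.

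### B. Definitions and Main Result

Throughout, $F$ is continuous, and locally Lipschitz in $x$ uniformly for $(t,u)$ in compact sets. The derivatives $\partial F_i/\partial x_{i+1}$ exist and are continuous.

The design uses a $C^1$ function $b:\mathbb R_{\ge0}\to[1,\infty)$ and a continuous function $\gamma(s)\ge0$ such that

$$
\Bigl|\frac{\partial F_i}{\partial x_{i+1}}(t,y,x_2,\dots,x_{i+1},u)\Bigr|\ge\gamma(t,y,u)
\quad\text{if } i<n,\ \ |x_2|,\dots,|x_{i+1}|\le b(t). \tag{2.1}
$$

For (1.1) we take $\gamma:=\min_i|a_i|$.

A *motion* is a pair $(u,x)$ on some interval $[t_0,\infty)$, $t_0\ge0$, where $u$ is continuous and $x$ solves (1.2). Its *excitation set* is

$$E:=\{t\ge t_0:\gamma(s(t))>0\}.$$

**Definition 2.1.** A *continuous filter* of order $N$ is an equation $\dot w=G(s,w)$, $w\in\mathbb R^N$, with $G$ continuous everywhere, which has the following property. For continuous driving signals $s(\cdot)$, its solutions on a compact time interval obey a bound that depends only on the interval and on bounds for $s(\cdot)$ and the initial state.

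In particular, all solutions extend to $[t_0,\infty)$. Uniqueness is not required, and our statements concern *every* solution.

**Remark 2.1.** Suppose that a sequence of driving signals converges uniformly on a compact interval and that the initial states converge. By the Arzelà–Ascoli theorem, any corresponding solutions have a subsequence converging uniformly to a solution for the limit data.

We use the following hypotheses on a motion.

**H1.** The function $t\mapsto\gamma(s(t))$ is Hölder continuous on each compact interval. The exponents and constants need not be known.

**H2.** We have $|x(t)|\le b(t)$ for all sufficiently large $t$.

**H3.** The set $E$ is unbounded.

**Proposition 2.1.** *There is a continuous filter of order $3n+2$, determined by $F$, $b$ and $\gamma$, with state*

$$w=(r,\eta,\theta,\zeta,z)\in\mathbb R\times\mathbb R^n\times\mathbb R\times\mathbb R^n\times\mathbb R^n,$$

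*such that the following hold for every motion of (1.2) satisfying H1.*

*(i) Assume H2 and H3. For each initial state $w(t_0)$ there is a finite $T$ such that every solution satisfies*

$$z(t)=x(t),\qquad t\ge T. \tag{2.2}$$

*(ii) Assume that $|x(t)|\le b(t)$ for all $t\ge t_0$, that $E\ne\emptyset$, and that $w(t_0)=0$. Then the conclusion of (i) again holds. Moreover,*

$$\theta(t)>0\quad\text{and}\quad x(t)=\Psi(\theta(t),\zeta(t),z(t)),\qquad t>\inf E, \tag{2.3}$$

*where $\Psi$ is a fixed map, continuous on $\{\theta>0\}$.*

*(iii) In either case, let $T'>T$ and $\epsilon>0$. If $w(t_0)$ is perturbed by a sufficiently small vector, and the measurements $(y,u)$ by continuous errors that are sufficiently small on $[t_0,T']$, then $|z-x|\le\epsilon$ on $[T,T']$.*

The next statement contains the setting of [1].

**Corollary 2.1.** *Consider (1.1) with locally Lipschitz $a_i$. Let $\beta$ be continuous and nondecreasing in its second argument, and let $R_0\ge0$. Consider the motions with locally Hölder input that satisfy*

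$$|x(t)|\le\beta(t,|x(t_0)|),\qquad t\ge t_0. \tag{2.4}$$

*One continuous filter of order $3n+2$ has both of the following properties.*

*(i) If all the $a_i$ are simultaneously nonzero at arbitrarily large times, then (2.2) holds for some $T$, whatever $x(t_0)$ and $w(t_0)$ are.*

*(ii) If they are simultaneously nonzero at one instant, $|x(t_0)|\le R_0$ and $w(t_0)=0$, then (2.2) holds for some $T$, and so does (2.3).*

The converse shows that exciting the couplings at separate times is not enough.

**Proposition 2.2.** *Let $a_1,\dots,a_{n-1}$ be continuous functions of $t$. Let $t_0=\tau_0<\tau_1<\cdots$ tend to infinity, and suppose that on each $(\tau_j,\tau_{j+1})$ each $a_i$ vanishes everywhere or nowhere. If $E=\emptyset$, there are $f_i$, linear in $x$ with continuous coefficients, for which (1.1) has a solution with $y\equiv0$ and $|x|\equiv1$ on $[t_0,\infty)$.*

No estimator converges both to this solution and to the zero solution. Hence the condition $E\neq\emptyset$ in Proposition 2.1(ii) cannot be removed. Taking $t_0>\sup E$ shows likewise that H3 cannot be removed from a result valid for every initial time. The time $\inf E$ in (2.3) is also optimal: for $\dot x_1=ux_2$, $\dot x_2=0$, the data up to that time do not depend on $x_2$.

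**Example 2.1.** Consider

$$\dot x_1=u(x_2+x_2^3),\qquad \dot x_2=\sin(x_1x_2)-x_2^3,\qquad |u|\le1 .$$

Eventually $|x_2|\le2$ and $|\dot x_1|\le10$, so H2 holds with $b(t)=1+t^2$. Take $\gamma=|u|$. One observer of order eight then recovers every solution in finite time, for every such locally Hölder input that is not eventually zero.

**Example 2.2.** The known bound cannot be omitted from (2.3), even when $a_i\equiv1$. Consider

$$\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=-x_2^5 .$$

A nonzero solution $\psi$ of $\ddot\psi=-\psi^5$ is periodic with zero mean. It gives the solutions

$$x^\lambda(t)=\Bigl(\lambda^{-1}\int_0^{\lambda^2t}\psi,\ \ \lambda\psi(\lambda^2t),\ \ \lambda^3\dot\psi(\lambda^2t)\Bigr).$$

As $\lambda\to\infty$, their outputs tend uniformly to zero, while $|x^\lambda(1)|\to\infty$ by conservation of $x_3^2/2+x_2^6/6$.

Drive any continuous filter by these outputs, from a fixed initial state. By Remark 2.1, a subsequence of the states $w^\lambda(1)$ converges to a state reached for the motion $x\equiv0$. A read-out continuous at that state is bounded near it, so it cannot return all the values $x^\lambda(1)$.

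### C. Comparison with Previous Works

The closest result is Proposition 2.1 of [1], which extends the case of almost everywhere nonzero couplings treated in [2]. It assumes (2.4), $C^1$ couplings, $C^1$ inputs with a known bound, and the known partition described in Section I. Its gains are functionals of the data record. These hypotheses imply those of Corollary 2.1(i), which needs neither the input bound nor the partition and gives the undelayed state exactly. For initial states in a known ball, [1] still uses infinitely many excitation instants, whereas Corollary 2.1(ii) uses one.

Tsinias and Kitsos [3] approximate the initial state by a sequence of functionals of the data, with the couplings nonzero at the initial time. The high-gain design of [7] requires a uniform lower bound on Gramians over short windows, which excludes long gaps in the excitation.

For systems affine in the unmeasured state, exact reconstruction is known. See the hybrid observers of Karafyllis and Jiang [8] and the algebraic observers of Yi et al. [9]; the latter need only one interval of observability. For general nonlinear systems, Yi, Fang and Ortega [10] obtain identifiability from backward distinguishability and differential observability at one instant. Their change of coordinates depends on the input signal, and their estimate is a minimizer over the data record. Our equation is the same for all inputs, and its only memory is its state.

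Several ingredients of the construction come from earlier work. Storing a weighted state with zero initial weight is the principle of the information filter, as used in [9]. Unbounded gains appear in prescribed-time observers [11]; we use the singularity at the beginning of an interval. Lemma 3.1 is a version, with polynomial bounds, of Dayawansa's lemma in [4]. The term $\Gamma$ below is a standard fixed-time feedback [12], and clocked copying between registers by continuous equations goes back to Branicky [13]. The additional work here is to make these mechanisms start and restart at unknown times, under arbitrarily weak excitation.

## III. Preliminary Results

We first replace $F$ by a model that is globally Lipschitz in the state. For $\xi\in\mathbb R^n$ put $\bar\xi_j:=\operatorname{sat}_{b(t)}\xi_j$. Let $A(s)$ be the superdiagonal matrix with entries

$$a_i(s):=\frac{\partial F_i}{\partial x_{i+1}}(t,y,0,\dots,0,u),$$

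which agrees with the notation of (1.1). Define

$$\varphi(s,\xi):=F(t,y,\bar\xi_2,\dots,\bar\xi_n,u)-A(s)\bar\xi,\qquad \hat F(s,\xi):=A(s)\xi+\varphi(s,\xi).$$

The map $\varphi$ is continuous, and it is bounded and Lipschitz in $\xi$, locally uniformly in $s$. Fix a continuous function $\Lambda$ with

$$\Lambda(s)\ge|A(s)|+\operatorname{Lip}\varphi(s,\cdot).$$

Along a motion, $\dot x=\hat F(s,x)$ whenever $|x|\le b$.

Suppose that $\gamma(s)>0$. By (2.1), $\partial F_i/\partial x_{i+1}$ has the sign of $a_i(s)$ on the whole box. Thus $\hat F_i$ is piecewise $C^1$ in $\xi_{i+1}$, with slope of that sign and of modulus in $[\gamma,\Lambda]$. With $e=\xi-x$ we obtain

$$
\begin{gathered}
\hat F_i(s,\xi)-\hat F_i(s,x)=\operatorname{sign}(a_i)\,g_i\,e_{i+1}+\delta_i,\\
\gamma\le g_i\le\Lambda,\qquad |\delta_i|\le\Lambda|(e_1,\dots,e_i)|,
\end{gathered}\tag{3.1}
$$

where the term with $g_i$ is absent for $i=n$.

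The first part of the observer produces an exact, possibly very small, multiple of the state.

**Proposition 3.1.** *There are a continuous filter with state $(r,\eta)\in\mathbb R\times\mathbb R^n$, whose component $r$ is forward unique, and a continuous function $\rho=\rho(t,r)\ge0$ with the following property. For each motion satisfying H1 and H2 and each initial state, there is $t_1\ge t_0$ such that every solution satisfies*

$$|x|\le b,\qquad \rho\le1,\qquad \eta=\rho x\qquad\text{on }[t_1,\infty), \tag{3.2}$$

$$\rho>0\qquad\text{on }(E\cap(t_1,\infty))\setminus\pi\mathbb Z. \tag{3.3}$$

*If $|x|\le b$ on $[t_0,\infty)$ and the initial state is zero, one can take $t_1=t_0$.*

The second part amplifies this information and carries it across the gaps.

**Proposition 3.2.** *There are a continuous filter with state $(\theta,\zeta,z)\in\mathbb R\times\mathbb R^n\times\mathbb R^n$, driven by $(s,\rho,\eta)$, and a map $\Psi$ continuous on $\{\theta>0\}$ with the following properties. Let a motion and continuous signals $\rho\ge0$ and $\eta$ satisfy (3.2).*

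*(i) If $\{t:\rho(t)>0\}$ is unbounded, every solution satisfies (2.2), with $T$ determined by $t_1$, $\rho(\cdot)$ and $\theta(t_0)$.*

*(ii) The same is true if $t_1=t_0$, $\rho\not\equiv0$ and the initial state is zero. In that case $\theta(t)>0$ and $x(t)=\Psi(\theta(t),\zeta(t),z(t))$ whenever $\int_{t_0}^t\rho>0$.*

The gains come from the following lemma, which is proved in the Appendix.

**Lemma 3.1.** *For each $n\ge1$ there are a vector $k(R)\in\mathbb R^n$ and a symmetric matrix $P(R)$, both polynomial in $R$, such that for $R\ge2$*

$$P\ge I,\qquad 2e^\top P(B-g\,kH)e\le-|e|^2\quad\text{for all }e\in\mathbb R^n,$$

*whenever $B$ is superdiagonal and the numbers $g$ and $B_{i,i+1}$ belong to $[1/R,R]$.*

### Proof of Proposition 3.1

**Construction.** Choose an integer $d\ge1$ such that $|k|$, $|P|$ and $|dP/dR|$ are at most $R^d$ for $R\ge2$. Set

$$q:=d+3,\qquad m:=q(n+1)\ge12.$$

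With the convention $e^{-1/0}=0$, define

$$\mu(s):=\min\{\tfrac14|\sin t|,\ e^{-1/\gamma(s)}\},\qquad \rho(t,r):=\frac{\max\{r,0\}^{2m}}{b(t)}.$$

For $r>0$ write $R:=1/r$ and put

$$
\begin{gathered}
\sigma_i:=\operatorname{sat}_1(a_i(s)/r),\qquad K_i:=\sigma_1\cdots\sigma_{i-1}R^{qi}k_i(R),\\
\nu:=\frac{2m(\mu-r^{1/3})}{r}-\frac{\dot b}{b},\qquad \kappa:=\min\{1,\max\{0,\,2-|\eta|r^{-m}\}\},\\
\mathcal N:=\nu\eta+\rho\hat F(s,\eta/\rho)+K(\rho y-\eta_1).
\end{gathered}
$$

For $r\le0$ put $\kappa:=0$ and $\kappa\mathcal N:=0$. The filter is

$$\dot r=\mu(s)-r^{1/3},\qquad \dot\eta=\kappa\mathcal N-(1-\kappa)|\eta|^{-1/2}\eta. \tag{3.4}$$

Note that $\dot\rho=\nu\rho$ while $r>0$.

**Step 1: (3.4) is a continuous filter.** Continuity needs checking only at $r=0$. If $\kappa>0$, then $|\eta|\le2r^m$. Also $|K|\le R^{qn+d}=R^{m-3}$ for $R\ge2$, and $\rho\hat F(s,\eta/\rho)=A\eta+\rho\varphi$. Hence $\kappa\mathcal N=O(r^3)$ as $r\downarrow0$, uniformly in $\eta$ and locally uniformly in $s$.

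Near a point with $r=0$ and $\eta\ne0$ we have $\kappa=0$. At $(r,\eta)=(0,0)$ the last term of (3.4) tends to zero. This proves continuity.

For any driving signal,

$$|r|\le\bar r:=\max\{|r(t_0)|,1/64\},\qquad |\eta|\le\max\{|\eta(t_0)|,2\bar r^m\}, \tag{3.5}$$

because $0\le\mu\le1/4$ and $|\eta|$ decreases when it exceeds $2\bar r^m$.

**Step 2: choice of $t_1$.** The right-hand side of the equation for $r$ decreases in $r$. Therefore $r$ is forward unique and the comparison principle applies. Since $\mu\geq0$, $r$ becomes nonnegative in finite time and remains so.

For an integer $\ell$, consider $\frac18(\ell\pi-t)^{3/2}$ on $[t_0,\ell\pi]$. Its derivative is $-\frac3{16}(\ell\pi-t)^{1/2}$. Since $|\sin t|\le(\ell\pi-t)^{1/2}$, the right-hand side evaluated on this function is at most $-\frac14(\ell\pi-t)^{1/2}$. It is thus a supersolution, and it exceeds $r(t_0)$ at $t_0$ when $\ell$ is large. Consequently $r(\ell\pi)=0$ for all large $\ell$.

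After any zero of $r$ we have $0\le r\le1/64$ and $|\dot r|\le1$. Each later zero is a minimum, so $\mu=\dot r=0$ there. This gives (3.3) whenever $t_1$ is a zero of $r$.

After a zero of $r$, consider $\Delta:=|\eta|-2r^m$. Where $\Delta>0$ we have $\kappa=0$, and

$$\dot\Delta\le-|\eta|^{1/2}+2m\,r^{m-2/3}\le-\tfrac12|\eta|^{1/2}\le-\tfrac12\Delta^{1/2}.$$

Here we used $|\eta|^{1/2}\ge r^{m/2}$ and $4m\,r^{m/2-2/3}\le64m\,8^{-m}\le1$. So $\Delta$ becomes nonpositive and remains so. By (3.5), this happens within a time common to all solutions with the given initial state.

Let $t_1$ be a later zero of $r$, beyond which $|x|\le b$. Then

$$0\le r\le1/64,\qquad|\eta|\le2r^m\qquad\text{on }[t_1,\infty). \tag{3.6}$$

In the last case of the proposition, $r(t_0)=\Delta(t_0)=0$, so $t_1=t_0$ is admissible.

It remains to prove $\eta=\rho x$. By (3.6) this holds at the zeros of $r$. Fix a component $(\alpha,\alpha')$ of $\{t>t_1:r(t)>0\}$, so that $r(\alpha)=0$. We work on an interval $J=(\alpha,\alpha+\delta)$, decreasing $\delta$ finitely many times. In this way $R$ can be made as large as we wish throughout $J$. The letter $C$ denotes constants that may depend on the motion and on $\alpha$, but not on $t$ or on small $\delta$.

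**Step 3: $\gamma\ge r$ on $J$.** Given $t\in J$, let $t'$ be the last time in $[\alpha,t]$ at which $\mu\ge\frac12r^{1/3}$. This inequality holds at $\alpha$, so $t'$ exists. On $(t',t]$ we have $\dot r<-\frac12r^{1/3}$. Writing $c:=r(t')$, we get

$$c\ge r(t)>0,\qquad t-t'\le3c^{2/3},\qquad \gamma(s(t'))\ge\frac1{\log(2c^{-1/3})}.$$

By H1, for some $h>0$,

$$\gamma(s(t))\ge\frac1{\log(2c^{-1/3})}-Cc^{2h/3}\ge c\ge r(t),$$

provided that $c$ is small. This is the case when $\delta$ is small.

It follows that on $J$ each $\sigma_i$ equals $\operatorname{sign}a_i$ and is constant. After shrinking $J$ so that $\Lambda\le R$, the numbers $g_i$ in (3.1) lie in $[1/R,R]$.

**Step 4: a Lyapunov inequality on $J$.** Let $\xi:=\eta/\rho$ and $e:=\xi-x$. By (3.4),

$$
\begin{gathered}
\dot e=\kappa X_1+(1-\kappa)X_0,\\
X_1:=\hat F(s,\xi)-\hat F(s,x)-Ke_1,\qquad X_0:=-\lambda\xi-\dot x,\qquad\lambda:=|\eta|^{-1/2}+\nu .
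\end{gathered}
$$

The term $X_0$ is used only when $\kappa<1$, in which case $\eta\ne0$. Define

$$D:=\operatorname{diag}(D_i),\quad D_i:=\sigma_1\cdots\sigma_{i-1}R^{-q(i-1)},\quad \varepsilon:=De,\quad V:=\varepsilon^\top P(R)\varepsilon .$$

Since $|\dot R|\le R^2$, we have $|\dot P|\le R^{d+2}$ and $|\dot DD^{-1}|\le qnR$. Therefore

$$\dot V\le2\kappa\,\varepsilon^\top PDX_1+2(1-\kappa)\,\varepsilon^\top PDX_0+CR^{d+2}|\varepsilon|^2. \tag{3.7}$$

By (3.1),

$$DX_1=R^q(B-kH)\varepsilon+(D_i\delta_i)_{i\le n},$$

where $B$ is superdiagonal with entries $g_i$. Since $|D_i|\le|D_j|$ for $j\le i$, we have $|D_i\delta_i|\le\Lambda|\varepsilon|$. Lemma 3.1 gives

$$2\varepsilon^\top PDX_1\le(-R^q+CR^d)|\varepsilon|^2. \tag{3.8}$$

Suppose now that $\kappa<1$. Then $r^m<|\eta|\le2r^m$, and hence $|\xi|\ge R^m$. We have $|\nu|\le CR$, $m/2>q$ and $m-q(n-1)=2q$. Thus, for large $R$,

$$\lambda\ge(R^m/2)^{1/2}-CR\ge R^q,\qquad |\varepsilon|\ge R^{-q(n-1)}(R^m-C)\ge R^q .$$

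Moreover $DX_0=-\lambda\varepsilon-\lambda Dx-D\dot x$, where $|D|\le1$ and $x,\dot x$ are bounded on $J$. It follows that

$$2\varepsilon^\top PDX_0\le-2\lambda|\varepsilon|^2+C\lambda R^d|\varepsilon|\le-\lambda(2-CR^{-3})|\varepsilon|^2\le-R^q|\varepsilon|^2. \tag{3.9}$$

Combining (3.7)–(3.9) with $q=d+3$ and $V\le R^d|\varepsilon|^2$, we obtain, for small $\delta$,

$$\dot V\le-\tfrac12R^q|\varepsilon|^2\le-\tfrac12R^3V\qquad\text{on }J. \tag{3.10}$$

**Step 5: exactness.** Since $\frac{d}{dt}R^2\ge-2R^3$, inequality (3.10) yields

$$V(t)\le V(t')\exp\Bigl(-\tfrac14\bigl(R(t')^2-R(t)^2\bigr)\Bigr),\qquad t'<t\text{ in }J .$$

By (3.6), $|\xi|\le2bR^m$, so $V(t')\le CR(t')^{d+2m}$. As $t'\downarrow\alpha$ we have $R(t')\to\infty$, and therefore $V(t)=0$. Thus $\eta=\rho x$ on $J$.

On the whole of $(\alpha,\alpha')$ we have $|\rho x|\le r^{2m}<r^m$. So $\kappa=1$ near the graph of $\rho x$, and the equation for $\eta$ is locally Lipschitz there. The function $\rho x$ solves this equation, because $\mathcal N=\nu\rho x+\rho\dot x$ at $\eta=\rho x$. By uniqueness, $\eta=\rho x$ on $(\alpha,\alpha')$. ∎

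### Proof of Proposition 3.2

**Construction.** The variable $\theta$ is a clock that rests at the integers while $\rho=0$. Any positive value of $\rho$ starts a complete cycle. During a cycle, $\zeta$ is loaded and amplified, then copied to $z$, and finally cleared.

Let $\vartheta\in[0,1)$ be the fractional part of $\theta$, and put

$$\omega(\theta):=\min\{\vartheta,\sqrt{1-\vartheta}\},\qquad\Gamma(e):=64\bigl(|e|^{-1/2}+|e|^{1/2}\bigr)e .$$

Choose continuous functions $\chi_1,\chi_2,\chi_3:[0,1]\to[0,1]$, evaluated at $\vartheta$, such that:

- $\chi_1=1$ on $[0,\frac12]$, and $\chi_1=0$ on $[\frac58,1]$;
- $\chi_2=1$ on $[\frac34,\frac78]$, and $\chi_2=0$ outside $(\frac58,1)$;
- $\chi_3=1$ on $[\frac14,\frac38]$, and $\chi_3=0$ outside $(\frac18,\frac12)$.

The filter is

$$
\begin{aligned}
\dot\theta&=\rho+\omega(\theta),\\
\dot\zeta&=(2I+A)\zeta+\chi_1\bigl[2\vartheta\eta+\vartheta^2\varphi(s,\zeta/\vartheta^2)\bigr]-\chi_2\bigl[(2+\Lambda)\zeta+\Gamma(\zeta)\bigr],\\
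\dot z&=\hat F(s,z)-\chi_3\bigl[\Lambda\,(z-\zeta/\vartheta^2)+\Gamma(z-\zeta/\vartheta^2)\bigr].
\end{aligned}\tag{3.11}
$$

The terms containing $\chi_1$ and $\chi_3$ are defined as zero at $\vartheta=0$. Since $\varphi$ is bounded in its second argument, $\omega$ and all terms containing a $\chi_i$ tend to zero as $\theta$ approaches an integer from either side. The right-hand side is therefore continuous.

For bounded driving signals, $\dot\theta$ is bounded and $\zeta^\top\dot\zeta\le C(1+|\zeta|^2)$. Hence, on a compact interval, $v:=\zeta/\vartheta^2$ is bounded wherever $\chi_3>0$. Since $z^\top\Gamma(z-v)\ge0$ for $|z|\ge|v|$, we also have $z^\top\dot z\le C(1+|z|^2)$. So (3.11) is a continuous filter.

We shall use the following observation twice. Suppose that

$$\tfrac{d}{dt}|e|\le-64\bigl(|e|^{1/2}+|e|^{3/2}\bigr)\quad\text{whenever }e\ne0 \tag{3.12}$$

on an interval of length at least $1/16$. Then $\arctan|e|^{1/2}$ decreases at rate at least $32$ while it is positive. As $\pi/64<1/16$, $e$ vanishes at the end of the interval.

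**The clock.** The function $\omega(\theta)-\theta$ is nonincreasing, so $\theta$ is forward unique. It is nondecreasing, and $\dot\theta\le2$ after $t_1$. Thus, after $t_1$, an increase of $\theta$ by $1/8$ takes time at least $1/16$.

From a noninteger value, $\theta$ reaches the next integer in finite time, because $1/\omega$ is integrable up to that integer. In case (i), $\theta$ is not eventually constant, so it takes noninteger values at arbitrarily large times. Hence $\theta\to\infty$. In case (ii), $\theta(t)\ge\int_{t_0}^t\rho$, so $\theta$ becomes positive and reaches $1$.

In case (i) fix an integer $j\ge\theta(t_1)+1$, and in case (ii) set $j:=0$. Let $T$ be the first time at which $\theta=j+\frac38$.

**Claim.** *We have $\zeta=\vartheta^2x$ whenever $\theta\ge j$ and $\vartheta\le\frac12$.*

Let $\ell\ge j$ be an integer reached by $\theta$. We first show that $\zeta=0$ when $\theta$ first equals $\ell$. For $\ell=0$ in case (ii), this is the initial condition. Otherwise $\theta$ crosses $[\ell-\frac14,\ell-\frac18]$ after $t_1$. There $\chi_1=0$ and $\chi_2=1$, so $\zeta$ satisfies (3.12) and vanishes at the end of the crossing. From then until $\theta=\ell$ we have $\zeta^\top\dot\zeta\le(2+\Lambda)|\zeta|^2$, so $\zeta$ remains zero.

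While $\theta\in[\ell,\ell+\frac12]$, we have $\dot\vartheta=\rho+\vartheta$, $\chi_1=1$ and $\chi_2=0$. The difference $\tilde\zeta:=\zeta-\vartheta^2x$ then obeys

$$\dot{\tilde\zeta}=(2I+A)\tilde\zeta+2\vartheta(\eta-\rho x)+\vartheta^2\bigl[\varphi(s,\zeta/\vartheta^2)-\varphi(s,x)\bigr].$$

By (3.2), $|\dot{\tilde\zeta}|\le(2+\Lambda)|\tilde\zeta|$. Since $\tilde\zeta$ starts at zero, Gronwall's inequality proves the claim.

**The estimate.** By the claim, once $\theta\ge j$ the error $e:=z-x$ satisfies

$$\dot e=\hat F(s,z)-\hat F(s,x)-\chi_3\,[\Lambda e+\Gamma(e)].$$

While $\theta\in[j+\frac14,j+\frac38]$, this implies (3.12). Hence $e(T)=0$. Afterwards $e^\top\dot e\le\Lambda|e|^2$, which proves (2.2).

Finally, let $\chi$ be continuous, equal to $0$ for $\theta\le\frac38$ and to $1$ for $\theta\ge\frac12$. Set

$$\Psi(\theta,\zeta,z):=(1-\chi(\theta))\,\zeta/\theta^2+\chi(\theta)\,z,\qquad\theta>0 .$$

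In case (ii), $\zeta/\theta^2=x$ when $0<\theta\le\frac12$, and $z=x$ when $\theta\ge\frac38$. Thus $\Psi=x$ whenever $\theta>0$. ∎

## IV. Proofs of Propositions 2.1 and 2.2

**Proof of Proposition 2.1.** Connect (3.4) and (3.11) in cascade. The result is a continuous filter of order $3n+2$. The signal $\rho(\cdot)$ and the time $t_1$ of Proposition 3.1 are common to all solutions with a given initial state. The same is then true of the time $T$ of Proposition 3.2.

The set $E$ is relatively open in $[t_0,\infty)$. So each of its points is a limit from the right of points of $E\setminus\pi\mathbb Z$.

(i) By H3 and (3.3), $\rho$ is positive at arbitrarily large times. Apply Proposition 3.2(i).

(ii) Here $t_1=t_0$. By (3.3), $\int_{t_0}^t\rho>0$ for each $t>\inf E$. Apply Proposition 3.2(ii).

(iii) Suppose that the assertion fails. Then there are perturbations tending to zero and corresponding solutions with $\max_{[T,T']}|z-x|>\epsilon$. By Remark 2.1, a subsequence converges uniformly on $[t_0,T']$ to an unperturbed solution. This solution extends to $[t_0,\infty)$, so it satisfies (2.2), a contradiction. ∎

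**Proof of Corollary 2.1.** Take $\gamma=\min_i|a_i|$. Since $y$ is $C^1$ and $u$ is locally Hölder, H1 holds. Choose a $C^1$ function $b(t)\ge\max\{1,\beta(t,t+R_0)\}$. By (2.4), $|x(t)|\le b(t)$ as soon as $t+R_0\ge|x(t_0)|$. Thus H2 always holds, and the bound holds from $t_0$ if $|x(t_0)|\le R_0$. Apply Proposition 2.1. ∎

**Proof of Proposition 2.2.** Fix an interval $[\tau_j,\tau_{j+1}]$. Since $E=\emptyset$, some coupling vanishes identically on it. Let $k$ be the largest index of such a coupling, and put $l:=n-1-k$. Choose a strictly increasing $C^1$ function $\phi$ on the interval, with zero derivative at both ends. For a polynomial $Q$ of degree at most $l$, define

$$v_n:=Q\circ\phi,\qquad v_i(t):=\int_{\tau_j}^ta_iv_{i+1},\quad i=n-1,\dots,1 .$$

Then $v_1=\dots=v_k=0$. Choose $Q\ne0$ satisfying the $l$ linear conditions

$$v_{k+1}(\tau_{j+1})=\dots=v_{n-1}(\tau_{j+1})=0.$$

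We claim that the vector $v$ never vanishes. This is clear if $l=0$. If $l\ge1$, the functions $v_{k+1},\dots,v_{n-1}$ vanish at both ends, and $a_{k+1},\dots,a_{n-1}$ have no interior zeros. Repeated use of Rolle's theorem shows that $v_{n-1}$ has at least $l+1$ zeros in the closed interval.

Suppose that $v_n$ vanishes at a zero of $v_{n-1}$. Select $l+1$ zeros of $v_{n-1}$ including that one. Rolle's theorem gives $l$ further zeros of $v_n$, strictly between consecutive selected points. This is impossible, since $Q\circ\phi$ has at most $l$ zeros. The claim follows.

At both ends of the interval, $v$ is a nonzero multiple of the last coordinate vector, and $\dot v_n=0$. After multiplication by suitable nonzero constants, the pieces therefore join into a nowhere vanishing $C^1$ curve $v$ on $[t_0,\infty)$. It satisfies $v_1\equiv0$ and $\dot v_i=a_iv_{i+1}$ for $i<n$.

Put $\lambda:=-\frac d{dt}\log|v|$ and

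$$f_i:=\lambda x_i\quad(i<n),\qquad f_n:=\lambda x_n+\dot v_n\,\frac{v^\top x}{|v|^2},$$

with the coefficients extended as constants to $t<t_0$. Then $x=v/|v|$ solves (1.1), with $y\equiv0$ and $|x|\equiv1$. ∎

## V. Conclusions

Under an eventual state bound and Hölder regularity of the excitation, a triangular system that is excited at arbitrarily large times admits an exact finite-time observer of order $3n+2$. The observer has no delay and no resets, and it needs no information about when the excitation occurs. With a bound valid from the start and zero initialization, one instant of excitation suffices.

The result concerns existence, and the gains have not been optimized. The right-hand side is continuous but not locally Lipschitz, and the settling time depends on the motion. Robustness to measurement errors has been proved on compact time intervals only.

## Appendix

**Proof of Lemma 3.1.** For $n=1$ take $P=1$ and $k=R$. Suppose that $k$ and $P$ have been found in dimension $n$. In dimension $n+1$, write the state as $(e_0,e)$ and use the gain $c\,(1,k^\top)^\top$, where $c$ is a power of $R$ to be chosen. For fixed $R\ge2$, the system to be examined is

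$$\dot e_0=g_1e_1-gce_0,\qquad\dot e=Be-gck\,e_0,\qquad g,g_1\in[1/R,R].$$

Let $v:=e-ke_0$ and $M:=B-g_1kH$. Then

$$\dot v=Mv+Mk\,e_0,\qquad\dot e_0=g_1(v_1+k_1e_0)-gce_0 .$$

Put $W:=e_0^2+v^\top Pv$. The induction hypothesis gives $2v^\top PMv\le-|v|^2$. The remaining coefficients that do not involve $c$ are bounded by polynomials in $R$. Hence there is an integer $j\ge1$, independent of $c$, such that

$$\dot W\le-|v|^2+R^j|e_0||v|+R^je_0^2-2cR^{-1}e_0^2 .$$

With $c:=R^{2j+1}$, Young's inequality gives $\dot W\le-\frac12(e_0^2+|v|^2)$. Also

$$W\ge e_0^2+|v|^2,\qquad e_0^2+|e|^2\le2(1+|k|^2)(e_0^2+|v|^2).$$

The matrix of the quadratic form $4(1+|k|^2)W$ in the variables $(e_0,e)$ is therefore polynomial in $R$ and satisfies both required inequalities. ∎
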